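# Confidence Against Dimension: The Optimal Certified Radius of Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized smoothing certificate grows as the probability $\delta$ that the base classifier errs under noise tends to zero. Kumar, Levine, Goldstein and Feizi showed that i.i.d. noise of variance $\sigma^2$ in $\mathbb R^d$ certifies an $\ell_p$-radius of at most $\sigma d^{1/p-1/2}/\sqrt{2\delta}$. For generalized Gaussian noise and $\delta>e^{-d/4}$, they replaced $\delta^{-1/2}$ by $\sqrt{\log(1/\delta)}$. We determine how far these bounds can be improved.

We find the optimal radius up to universal constants for all $d$, all $p\in[1,\infty]$ and all $\delta\le1/4$. We find it up to a factor $1+o(1)$ whenever $d\to\infty$ and $\delta\to0$, at any relative speed. For i.i.d. noise the true power of $\delta$ is $\delta^{-1/(3d)}$, while dependent noise achieves $\delta^{-1/(d+2)}$. The optimum over all additive noise is governed by the capacity of a jammed channel. For $p=2$ it equals $(1+o(1))\,\sigma\sqrt{2d(\delta^{-2/(d+2)}-1)}$.

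## 1 Introduction

Small changes to an input can change the prediction of a neural network (Szegedy et al., 2014). Certified defenses prove that no such change exists within a given radius. Randomized smoothing (Lecuyer et al., 2019; Cohen et al., 2019) does this by taking a majority vote of a base classifier over noisy copies of the input. If the noise is $\mathcal N(0,\sigma^2I)$ and the top class has probability $1-\delta$, the certified $\ell_p$-radius for $p\ge2$ is
$$\sigma d^{1/p-1/2}\,\Phi^{-1}(1-\delta).\tag{1}$$

Kumar et al. (2020) asked whether other noise of the same variance can do better. In the two-class case, their first two theorems give the upper bounds
$$\frac{\sigma d^{1/p-1/2}}{\sqrt{2\delta}}\qquad\text{and}\qquad 4\sigma d^{1/p-1/2}\sqrt{\log(1/\delta)}.\tag{2}$$
The first holds for symmetric continuous i.i.d. noise. The second holds for generalized Gaussian noise of shape at least 1, provided $\delta>e^{-d/4}$.

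These bounds leave three questions open. Can heavy tails attain the polynomial growth in the first bound? What happens below $e^{-d/4}$? What is the answer for $p<2$, where both bounds grow with $d$?

In this work we answer all three. Let $L=\log(1/\delta)$. Let $R_{\rm iid}$ and $R_{\rm all}$ be the best radii certifiable by i.i.d. noise and by arbitrary additive noise with mean square $\sigma^2$ per coordinate. We write $\asymp$ for equality up to universal constants and prove the following.

1. For $e^{-d}\le\delta\le1/4$,
$$R_{\rm iid}\asymp R_{\rm all}\asymp\begin{cases}\sigma L^{1/p},&1\le p\le2,\\ \sigma d^{1/p-1/2}\sqrt L,&p\ge2.\end{cases}$$
Thus the second bound in (2) holds for every noise, up to a constant. See Theorem 4.

2. For $\delta\le\min(e^{-d},1/4)$ and every $p\ge1$,
$$R_{\rm iid}\asymp\sigma d^{1/p}\delta^{-1/(3d)},\qquad R_{\rm all}\asymp\sigma d^{1/p}\delta^{-1/(d+2)}.$$
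The power $\delta^{-1/2}$ is never attained, even for $d=1$. However, i.i.d. noise beats (1) by a factor exponential in $L/d$. For $d\ge2$, dependent noise gains another such factor. See Theorem 4.

3. As $d\to\infty$ and $\delta\to0$, we determine both radii up to $1+o(1)$. For example, when $p=\infty$ and $L/d\to\infty$,
$$R_{\rm iid}\sim(2\pi e/3)^{1/6}\,\sigma\,\delta^{-1/(3d)},\qquad R_{\rm all}\sim\sqrt{\pi e}\,\sigma\,\delta^{-1/(d+2)}.$$
When $L$ is proportional to $d$, the limits are given by two one-dimensional games. See Theorem 5.

4. For $p\ge2$, Gaussian noise is asymptotically optimal among i.i.d. noises if and only if $L=o(d)$. For $p=1$, Student noise beats Laplace noise at high confidence in every dimension. See Theorem 10.

Blum et al. (2020) and Yang et al. (2020) obtained the factor $d^{1/p-1/2}$ for arbitrary noise, but their bounds do not give the optimal dependence on $\delta$. Hayes (2020) and Wu et al. (2021) treat generalized Gaussian and spherically symmetric noise. Wei et al. (2026) prove asymptotic optimality of the Gaussian mechanism in differential privacy, with the privacy parameters fixed as the dimension grows. To our knowledge, matching bounds for all confidence levels have not appeared before.

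Our methods draw on information theory and privacy.

- The upper bounds use random coding against a jammer (Hughes and Narayan, 1987; Csiszár and Narayan, 1988) and volume arguments like those of Hardt and Talwar (2010).
- The lower bounds parallel the hypothesis-testing converse of Polyanskiy et al. (2010).
- The exponent $1/3$ has a one-dimensional precedent in the staircase mechanism (Geng and Viswanath, 2016).
- For $p=\infty$, our i.i.d. game is the "cactus" program of Alghamdi et al. (2022), who found numerically that its solutions outperform Gaussian noise.
- Zhang et al. (2020) used dependent noise with extra mass near the origin for smoothing.

## 2 Preliminaries and Notation

Let $Z\sim\mathcal P$ be the noise in $\mathbb R^d$, and place the input at the origin. The base classifier may be randomized. Let $\varphi(y)\in[0,1]$ be the probability that, at $y$, it returns a label other than the top class.

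Fix $0<\delta<1/2$. We call $v\in\mathbb R^d$ an *attack* if some measurable $\varphi:\mathbb R^d\to[0,1]$ satisfies
$$\mathbb E\varphi(Z)\le\delta,\qquad \mathbb E\varphi(Z+v)\ge\tfrac12 .$$
The largest certifiable radius is $r_p^*=\inf\{\|v\|_p: v\text{ is an attack}\}$.

For noise with a density, this is the radius of Kumar et al. with $p_1=1-\delta$ and $p_2=\delta$, where ties count as failures. For general $(p_1,p_2)$, our upper bounds apply with $\delta=p_2$, because an attack gives the runner-up half of the vote.

Let $|\cdot|$ denote the Euclidean norm. Define $R_{\rm all}$ as the supremum of $r_p^*$ over all $\mathcal P$ with $\mathbb E|Z|^2\le d\sigma^2$. Define $R_{\rm iid}$ in the same way over noises with i.i.d. coordinates.

Both radii are proportional to $\sigma$, so each proof may choose its own $\sigma$. Both are nonincreasing in $d$, since $v$ and $\varphi$ may use only the $k$ coordinates with the smallest second moments.

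Logarithms are natural. We use standard properties of the Kullback–Leibler divergence: data processing, joint convexity, weak lower semicontinuity and Pinsker's inequality. Most of our certificates come from the following lemma.

**Lemma 1.** *Suppose that a measure $\mu$ of total mass at least $\frac12+\epsilon$ satisfies $\mu\le\operatorname{law}(Z+v)$ and $\mu\le M\mathcal P$. If $\delta<\epsilon/M$, then $v$ is not an attack.*

*Proof.* If $\mathbb E\varphi(Z)\le\delta$, then $\mathbb E\varphi(Z+v)\le\frac12-\epsilon+\int\varphi\,d\mu\le\frac12-\epsilon+M\delta<\frac12$. ∎

## 3 Arbitrary and i.i.d. Smoothing

Kumar et al. shift the input along the diagonal and threshold $\sum_i y_i$. We choose the shift at random and use bounded test functions.

**Theorem 2.** *For every integer $1\le k\le d$,*
$$R_{\rm all}\le14\,\sigma k^{1/p}\delta^{-1/(k+2)},\qquad R_{\rm iid}\le7\,\sigma k^{1/p}\delta^{-1/(3k)}.\tag{3}$$
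*If $u=3+\sqrt{2\log(3/\delta)}$ is at most $\sqrt d/2$, then also*
$$R_{\rm all}\le9\,\sigma u\,d^{1/p-1/2}.\tag{4}$$

*Proof.* For (3) we may take $d=k$ and $\sigma=1$. Let $U_v=\{y:|y-v|^2\le2k\}$. By Markov's inequality, $\mathbb P(Z+v\in U_v)\ge1/2$ for every $v$. Moreover,
$$\mathbf 1_{U_v}(y)\le e^k e^{-|y-v|^2/2}.$$

Let $V$ be uniform on $[a,2a]^k$ and independent of $Z$. For every $y$ we have $ka^2\le|V|^2\le2|y|^2+2|y-V|^2$. Inserting this bound and extending the integral to $\mathbb R^k$ gives
$$\mathbb E\,e^{-|y-V|^2/2}\le\frac{2(2\pi)^{k/2}\,(|y|^2+k)}{k\,a^{k+2}}.\tag{5}$$
Hence
$$\mathbb P(Z\in U_V)\le4(e\sqrt{2\pi})^k a^{-(k+2)}\le(7/a)^{k+2}.$$
With $a=7\delta^{-1/(k+2)}$, some value of $V$ is an attack. Its $\ell_p$-norm is at most $2ak^{1/p}$.

For i.i.d. noise the expectation factors over the coordinates. Applying the one-dimensional case of (5) to each factor gives
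$$\mathbb P(Z\in U_V)\le(4e\sqrt{2\pi}/a^3)^k\le(3.5/a)^{3k}.$$
Taking $a=3.5\,\delta^{-1/(3k)}$ completes the proof of (3).

For (4), take $\sigma^2=1/8$. Choose $a\in(0,\pi/2]$ with $\sin a=2u/\sqrt d$. Let $\xi$ be a uniformly random sign vector, and set
$$S(y)=\sum_i\xi_i\sin y_i,\qquad U=\{y:S(y)\ge(u-3)\sqrt d\}.$$
Hoeffding's inequality, applied conditionally on $Z$, gives $\mathbb P(Z\in U)\le\delta/3$. At the shifted point,
$$S(Z+a\xi)=\cos a\sum_i\xi_i\sin Z_i+\sin a\sum_i\cos Z_i .$$
The first sum has absolute value at most $3\sqrt d$, except with probability $1/9$. The second is at least $d-|Z|^2/2\ge d/2$, except with probability $1/8$. Therefore $\mathbb P(Z+a\xi\notin U)\le1/4$.

By Markov's inequality, at most a third of the sign vectors violate the first condition of an attack, and at most half violate the second. So some $a\xi$ is an attack. Finally, $a\le\pi u/\sqrt d\le9\sigma u/\sqrt d$. ∎

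## 4 Generalized Gaussian and Two-Scale Smoothing

We now match these bounds. All the noises in this section are symmetric and have positive densities. The i.i.d. ones therefore belong to the class studied by Kumar et al.

**Theorem 3.** *Let $\delta\le1/4$ and $q=\min(p,2)$. For a universal constant $c>0$,*
$$R_{\rm iid}\ge c\,\sigma d^{1/p-1/q}L^{1/q}.\tag{6}$$
*If in addition $L\ge d$, then*
$$R_{\rm iid}\ge c\,\sigma d^{1/p}\delta^{-1/(3d)},\qquad R_{\rm all}\ge c\,\sigma d^{1/p}\delta^{-1/(d+2)}.\tag{7}$$

*Proof.* For (6), give each coordinate the density proportional to $e^{-|z|^q}$. Its variance is $\Gamma(3/q)/\Gamma(1/q)\le2$. Since
$$|z+t|^q+|z-t|^q\le2(z^2+t^2)^{q/2}\le2|z|^q+2|t|^q,$$
symmetry gives
$$\mathrm{KL}(Z+v\,\|\,Z)=\sum_i\mathbb E\big(|Z_i+v_i|^q-|Z_i|^q\big)\le\|v\|_q^q.\tag{8}$$

We use the divergence certificate of Dvijotham et al. (2020) and Hayes (2020). If $v$ is an attack, data processing bounds the left side of (8) below by
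$$\tfrac12\log\frac1{4\delta(1-\delta)}\ge\frac L{10}.$$
The last step holds because $4\delta^{4/5}(1-\delta)\le1$ for $\delta\le1/4$. Together with $\|v\|_p\ge d^{1/p-1/q}\|v\|_q$, this proves (6).

For (7), let $a\ge1$ and $h_a(z)=e^{-|z|/a}/(2a)$. Consider the two densities
$$\big((1-a^{-2})h_1+a^{-2}h_a\big)^{\otimes d}\qquad\text{and}\qquad(1-a^{-2})h_1^{\otimes d}+a^{-2}h_a^{\otimes d}.$$
Set $N=3d$ for the first and $N=d+2$ for the second. Each has coordinate variance at most 4. Each density $F$ satisfies
$$2^{-d}a^{-N}e^{-\|y\|_1/a}\le F(y)\le2^{-d}.$$

Let $\|v\|_p\le ad^{1/p}$, so that $\|v\|_1\le ad$. With probability at least $3/4$ we have $\|Z\|_1\le8d$. On this event the point $y=Z+v$ satisfies $F(y-v)/F(y)\le a^Ne^{9d}$. By Lemma 1, $v$ is not an attack if $4a^Ne^{9d}\delta<1$.

This condition holds for $a=e^{-11}\delta^{-1/N}$, which proves (7) when this value is at least 1. Otherwise $\delta^{-1/N}<e^{11}$, and (7) follows from (6) because $L\ge d$. ∎

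The two constructions explain the two exponents. Reaching distance $a$ costs a factor $a$ in density for each coordinate, and the variance budget costs a further factor $a^2$ in probability. Independent noise pays this second cost in every coordinate. Dependent noise pays it once.

**Theorem 4.** *Let $d\ge1$, $p\in[1,\infty]$, $q=\min(p,2)$ and $\delta\le1/4$. If $L\le d$, then*
$$R_{\rm iid}\asymp R_{\rm all}\asymp\sigma d^{1/p-1/q}L^{1/q}.$$
*If $L\ge d$, then $R_{\rm iid}\asymp\sigma d^{1/p}\delta^{-1/(3d)}$ and $R_{\rm all}\asymp\sigma d^{1/p}\delta^{-1/(d+2)}$.*

*Proof.* Theorem 3 gives the lower bounds. For the upper bounds when $L\ge d$, use (3) with $k=d$. When $L\le d$ and $p\le2$, use (3) with $k=\lceil L\rceil$. When $L\le d$ and $p\ge2$, use (4) if it applies. If it does not, then $d=O(L)$, and (3) with $k=d$ suffices. ∎

## 5 Optimal Smoothing in High Dimensions

We now find the exact constants. Let $\mathcal F$ be the set of laws on $\mathbb R$ with second moment at most 1. Write $f_t$ for the law $f$ shifted by $t$. Define
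$$D_p(\rho)=\inf_{f\in\mathcal F}\ \sup_V\ \mathbb E\,\mathrm{KL}(f_V\|f),\qquad C_p(\rho)=\inf_{f\in\mathcal F,\;g}\ \sup_V\ \mathbb E\,\mathrm{KL}(f_V\|g).$$
Here $g$ ranges over all laws on $\mathbb R$. The variable $V$ ranges over finitely supported real random variables with $\|V\|_{L^p}\le\rho$.

The quantity $C_p(\rho)$ is the minimax form of the capacity of an additive channel whose noise is chosen by a jammer of unit power. Clearly $C_p\le D_p$. Lemma 8 below shows that both functions are invertible.

We also need the following constants, with $K_p$ defined for $p\le2$:
$$K_p=\inf_{f\in\mathcal F}\sup_{t\ne0}\frac{\mathrm{KL}(f_t\|f)}{|t|^p},\qquad A_p=\Big(\frac{\sqrt{2\pi e/3}}{\lambda(3/p)}\Big)^{1/3},\qquad B_p=\frac{\sqrt{\pi e}}{\lambda(1/p)}.$$
Here $\lambda(s)=\Gamma(1+s)(e/s)^s$ and $\lambda(0)=1$.

**Theorem 5.** *Fix $p\in[1,\infty]$, and let $d\to\infty$ and $L\to\infty$.*

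*(i) If $L/d\to0$, then $R_{\rm all}\sim\sqrt2\,R_{\rm iid}$, and*
$$R_{\rm iid}\sim\begin{cases}\sigma(L/K_p)^{1/p},&p\le2,\\ \sigma d^{1/p-1/2}\sqrt{2L},&p\ge2.\end{cases}$$

*(ii) If $L/d\to\alpha\in(0,\infty)$, then*
$$R_{\rm iid}\sim\sigma d^{1/p}D_p^{-1}(\alpha),\qquad R_{\rm all}\sim\sqrt2\,\sigma d^{1/p}C_p^{-1}(\alpha).$$

*(iii) If $L/d\to\infty$, then*
$$R_{\rm iid}\sim A_p\,\sigma d^{1/p}\delta^{-1/(3d)},\qquad R_{\rm all}\sim B_p\,\sigma d^{1/p}\delta^{-1/(d+2)}.$$

*For $p=2$, with no assumption on $L/d$,*
$$R_{\rm all}\sim\sigma\sqrt{2d\,(\delta^{-2/(d+2)}-1)}.\tag{9}$$

The factor $\sqrt2$ comes from the majority vote. Dependent noise can vanish with probability just under $1/2$ and have twice the variance otherwise.

The proof uses four lemmas. The first turns a strategy $(f,g)$ into a smoothing distribution.

**Lemma 6.** *For $0<\epsilon<1/8$ there is a constant $c_\epsilon$ such that the following hold for all $\rho>0$ and $d\ge4/\epsilon$.*

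*(a) If $L\ge dD_p(\rho)+c_\epsilon\sqrt d$, then $R_{\rm iid}\ge(1-\epsilon)\sigma\rho d^{1/p}$.*

*(b) If $L\ge dC_p(\rho)+2\log(1+\rho)+c_\epsilon\sqrt d$, then $R_{\rm all}\ge(1-4\epsilon)\sqrt2\,\sigma\rho d^{1/p}$.*

*In addition, the following holds as $L\to\infty$, uniformly in $d\ge1$.*

*(c) If $p\le2$ and $K>K_p$, then $R_{\rm iid}$ and $R_{\rm all}/\sqrt2$ are at least $(1-o(1))\sigma(L/K)^{1/p}$.*

*Proof.* Let $\beta=D_p(\rho)$ in (a) and $\beta=C_p(\rho)$ in (b). Choose $(f,g)$ within $1/d$ of the infimum, with $g=f$ in (a).

Replace both laws by their convolutions with the Laplace density $h_\epsilon$. By data processing, no divergence increases. Now $f$ has second moment at most $1+2\epsilon^2$, and $\log f$ and $\log g$ are $(1/\epsilon)$-Lipschitz.

Let $W\sim f^{\otimes d}$ and $\|v\|_p\le\rho d^{1/p}$. Consider
$$\Lambda=\sum_i\log\frac{f(W_i)}{g(W_i+v_i)}.$$
A uniformly random coordinate of $v$ is an admissible $V$, so $\mathbb E\Lambda\le d\beta+1$. Each summand is a $(2/\epsilon)$-Lipschitz function of $W_i$, so its variance is at most $8/\epsilon^2$. By Chebyshev's inequality, with probability at least $1-\epsilon/2$,
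$$\Lambda\le\Lambda_0:=d\beta+1+4\epsilon^{-3/2}\sqrt d.$$

For (a), take $\mathcal P=f^{\otimes d}$. Apply Lemma 1 with $M=e^{\Lambda_0}$ and with $\mu$ the law of $W+v$ restricted to $\{\Lambda\le\Lambda_0\}$. Rescaling the noise gives the claim.

For (b), set $T=(1+\rho)d$ and take
$$\mathcal P=(\tfrac12+2\epsilon)f^{\otimes d}+\frac{\epsilon}{T^2}\,g^{\otimes d}\big|_{\{|y|\le T\}}+(\text{the remaining mass at }0).$$
Its mean square per coordinate is at most $\frac12+4\epsilon$.

Let $\mu$ be $\frac12+2\epsilon$ times the law of $W+v$, restricted to the event $\{\Lambda\le\Lambda_0,\ |W|\le d\}$. This event has probability at least $1-\epsilon$, so $\mu$ has mass at least $\frac12+\epsilon$. On the event we have $|W+v|\le T$, because $|v|\le\|v\|_1\le\rho d$. Hence $\mu\le(T^2e^{\Lambda_0}/\epsilon)\mathcal P$. Lemma 1 and rescaling prove (b).

For (c), start with $g=f$ and $\mathrm{KL}(f_t\|f)\le K|t|^p$, and convolve as before. The $i$th summand of $\Lambda$ is now also bounded by $|v_i|/\epsilon$. Its variance is therefore at most
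$$\min(v_i^2,8)/\epsilon^2\le8|v_i|^p/\epsilon^2.$$
For $\|v\|_p\le r$ we may take $\Lambda_0=Kr^p+4\epsilon^{-3/2}r^{p/2}$.

Use either $f^{\otimes d}$, or $(\frac12+2\epsilon)f^{\otimes d}$ with the remaining mass at 0. In both cases Lemma 1 applies on $\{\Lambda\le\Lambda_0\}$ with $M=e^{\Lambda_0}$. Rescale, let $L\to\infty$, and then let $\epsilon\to0$. ∎

The second lemma produces attacks. A *test* is a finitely supported random pair $(V,m)$, where $V$ is real and $m$ is a bounded continuous function on $\mathbb R$. Its score against laws $f,g$ is
$$J(f,g)=\mathbb E\Big[\int m(z+V)\,f(dz)+1-\int e^{m}\,dg\Big].$$

**Lemma 7.** *Let $d,L\to\infty$ and fix $\epsilon>0$. Suppose that for each $d$ we have a test with $|m|\le M_d$, where $dM_d^2=o(L^2)$. Suppose that the vector of $d$ independent copies of $V$ has $\ell_p$-norm at most $r_d$ with probability $1-o(1)$.*

*(a) If $dJ(f,f)\ge(1+\epsilon)L$ for all $f\in\mathcal F$, then eventually $R_{\rm iid}\le\sigma r_d$.*

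*(b) If $dJ(f,g)\ge(1+\epsilon)L$ for all $f\in\mathcal F$ and all $g$, then $R_{\rm all}\le(\sqrt2+o(1))\sigma r_d$.*

*Proof.* Draw independent copies $(V_i,m_i)$, independently of $Z$. Put $\mathbf V=(V_1,\dots,V_d)$ and $S(y)=\sum_im_i(y_i)$. We set up the two cases as follows.

- In (a), take $\sigma=1$ and let $f$ be the law of $Z_1$. Set $b=\int\mathbb Ee^m\,df-1$, and let $G$ be the sure event.
- In (b), take $\sigma^2=\frac12-\eta$ for a small $\eta>0$. Set $b=\sup_y\mathbb Ee^{m(y)}-1$ and $G=\{|Z|^2\le d\}$. Then $\mathbb P(G)\ge\frac12+\eta$.

In both cases $\mathbb Ee^{S(Z)}\le(1+b)^d\le e^{bd}$. The random set
$$U=\{y:S(y)\ge bd+(1+\epsilon/2)L\}$$
therefore satisfies $\mathbb P(Z\in U)\le\delta^{1+\epsilon/2}$.

In (a), $S(Z+\mathbf V)$ is a sum of independent terms. It has mean at least $bd+(1+\epsilon)L$ and variance at most $dM_d^2$.

In (b), the same holds conditionally on $Z=z$ whenever $|z|^2\le d$. To bound the mean, apply the hypothesis with $f$ the empirical law of the coordinates of $z$ and $g$ the point mass at $y$, and take the supremum over $y$.

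Chebyshev's inequality now gives $\mathbb P(G,\ Z+\mathbf V\notin U)=o(1)$, uniformly over the noise. By Markov's inequality, with probability $1-o(1)$ over the draw of $(V_i,m_i)$,
$$\mathbb P_Z(Z\in U)\le\delta,\qquad\mathbb P_Z(Z+\mathbf V\in U)\ge\tfrac12,\qquad\|\mathbf V\|_p\le r_d.$$
Such a draw is an attack. In (b), finish by letting $\eta\to0$. ∎

**Lemma 8.** *(a) $C_p$ and $D_p$ are continuous increasing bijections of $(0,\infty)$.*

*(b) If $\alpha<D_p(\rho)$, some test with $\|V\|_{L^p}\le\rho$ has $J(f,f)\ge\alpha$ for all $f\in\mathcal F$. If $\alpha<C_p(\rho)$, some such test has $J(f,g)\ge\alpha$ for all $f\in\mathcal F$ and all $g$.*

*(c) For $p\le2$ we have $0<K_p<\infty$, and $C_p(\rho)\sim D_p(\rho)\sim K_p\rho^p$ as $\rho\to0$.*

*(d) As $\rho\to\infty$, $D_p(\rho)\le3\log(\rho/A_p)+o(1)$ and $C_p(\rho)\le\log(\sqrt2\rho/B_p)+o(1)$.*

*(e) $C_2(\rho)=\frac12\log(1+\rho^2)$.*

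**Lemma 9.** *The upper bounds in Theorem 5(iii) hold.*

Appendices A and B prove these two lemmas.

*Proof of Theorem 5.*

**Part (ii).** The lower bounds follow from Lemma 6(a,b) and Lemma 8(a).

For the upper bound on $R_{\rm iid}$, fix $\rho'>\rho>D_p^{-1}(\alpha)$. Lemma 8(b) gives a test, independent of $d$, whose score $J(f,f)$ is at least some $\alpha'>\alpha$ for all $f\in\mathcal F$. By the law of large numbers, Lemma 7(a) applies with $r_d=\rho'd^{1/p}$. Now let $\rho'$ decrease to $D_p^{-1}(\alpha)$. The argument for $R_{\rm all}$ is the same, using $C_p$ and Lemma 7(b).

**Part (i), $p\le2$.** Lemma 6(c) gives the lower bounds. For the upper bounds, fix $\alpha>0$ and restrict to $k=\lceil L/\alpha\rceil$ coordinates, which is eventually at most $d$. Part (ii) in dimension $k$ bounds both $R_{\rm iid}$ and $R_{\rm all}/\sqrt2$ by
$$(1+o(1))\,\sigma(L/\alpha)^{1/p}C_p^{-1}(\alpha).$$
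Let $\alpha\to0$ and use Lemma 8(c).

**Part (i), $p\ge2$.** Gaussian noise shows that $K_2\le1/2$. The lower bounds then follow from Lemma 6(c) for the $\ell_2$-norm and from $|v|\le d^{1/2-1/p}\|v\|_p$.

For the upper bounds, fix a small $\eta>0$ and put $a^2=2(1+2\eta)L/d$, so that $a\to0$. Let $V=\pm a$ with equal probability, and set
$$m(y)=V\psi(y)-\tfrac12a^2\psi(y)^2,\qquad\psi(y)=\sin(\eta y)/\eta .$$
Since $\cosh x\le e^{x^2/2}$, we have $\mathbb Ee^{m(y)}\le1$. Also, uniformly in $z$,
$$\mathbb E\,m(z+V)\ge\frac{a\sin(\eta a)}{\eta}\cos(\eta z)-\frac{a^2}2(z^2+a^2)\ge a^2\Big(1-\frac{1+\eta^2}2z^2\Big)-O(a^4).$$
For all $f\in\mathcal F$ and all $g$, it follows that
$$dJ(f,g)\ge(1+2\eta)(1-\eta^2-o(1))L\ge(1+\eta)L.$$
Here $dM_d^2=O(L)$. Apply Lemma 7 with $r_d=ad^{1/p}$, and let $\eta\to0$.

**Part (iii).** Lemma 9 gives the upper bounds. For $\rho=(1-\epsilon)A_pe^{L/(3d)}$, Lemma 8(d) gives
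$$dD_p(\rho)\le L+3d\log(1-\epsilon)+o(d).$$
For $\sqrt2\rho=(1-\epsilon)B_pe^{L/(d+2)}$, it gives
$$dC_p(\rho)+2\log(1+\rho)\le L+d\log(1-\epsilon)+o(d).$$
Lemma 6(a,b) therefore applies for large $d$. Let $\epsilon\to0$.

**Formula (9).** Every sequence has a subsequence in one of the three regimes. Formula (9) agrees with each of them, by Lemma 8(e) and the identity $B_2=\sqrt2$. ∎

## 6 Gaussian and Laplace Smoothing

We compare the optimum with the standard noises.

**Theorem 10.** *(a) Fix $p\ge2$ and let $d,L\to\infty$. The ratio of $R_{\rm iid}$ to the Gaussian radius (1) tends to 1 if and only if $L/d\to0$.*

*(b) As $L\to\infty$, uniformly in $d$, i.i.d. Student noise with three degrees of freedom and variance $\sigma^2$ certifies an $\ell_1$-radius of at least $(\frac34-o(1))\sigma L$. Laplace noise of the same variance certifies at most $\sigma L/\sqrt2$.*

*Proof.* (a) The radius (1) is asymptotic to $\sigma d^{1/p}\sqrt{2L/d}$. By Theorem 5 and $D_p\le D_2$, it suffices to show that $D_2(\rho)<\rho^2/2$ for every $\rho>0$.

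Let $f(z)\propto\exp(-z^2/2+\epsilon e^{-z^2/2})$. A standard Gaussian $X$ satisfies $\mathbb Ee^{-(X+t)^2/2}=e^{-t^2/4}/\sqrt2$. Hence, uniformly in $t$,
$$\mathrm{KL}(f_t\|f)=\frac{t^2}2+\frac{\epsilon}{\sqrt2}\big(1-e^{-t^2/4}\big)+O(\epsilon^2).$$
The variance of $f$ is $s=1-\epsilon/(2\sqrt2)+O(\epsilon^2)$. Rescaling $f$ to unit variance corresponds to allowing shifts with $\mathbb EV^2\le s\rho^2$.

The main term above is increasing and concave in $t^2$. Jensen's inequality therefore gives
$$D_2(\rho)\le\frac{\rho^2}2-\frac{\epsilon}{\sqrt2}\Big(e^{-\rho^2/4}-1+\frac{\rho^2}4\Big)+O_\rho(\epsilon^2).$$
This is less than $\rho^2/2$ for small $\epsilon>0$.

(b) The unit-variance Student density is $f(z)=2/(\pi(1+z^2)^2)$. It equals $P_b-\partial_bP_b$ at $b=1$, where $P_b(z)=b/(\pi(b^2+z^2))$. The Poisson formula gives
$$\int\log(1+(z+t)^2)\,P_b(z)\,dz=\log((1+b)^2+t^2).$$
With $x=|t|/2$, it follows that
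$$\mathrm{KL}(f_t\|f)=2\log(1+x^2)+\frac{2x^2}{1+x^2}\le\frac53x+x=\frac43|t|.$$
Here we used $\log(1+x^2)\le5x/6$. The difference between the two sides vanishes at 0 and is positive at its only local minimum in $x>0$, namely $x=(6+\sqrt{11})/5$.

Since $\log f$ is already Lipschitz, the proof of Lemma 6(c) applies to $f$ itself with $K=4/3$.

For Laplace noise, let $t=(\sigma/\sqrt2)\log(1/(2\delta))$. The half-space $\{y_1\ge t\}$ shows that $te_1$ is an attack. ∎

## 7 Conclusion

We determined the best radius that additive smoothing can certify from a variance budget and a top-class probability. Down to $\delta\approx e^{-d}$, the logarithmic bound of Kumar et al. extends to all noise. It has the right order for $p\ge2$ and improves to $\sigma\log^{1/p}(1/\delta)$ for $p<2$. Below that threshold the radius grows polynomially in $1/\delta$, with different exponents for independent and dependent noise.

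Like Kumar et al., we compare noises at equal $\sigma$ and $\delta$. We do not claim that a trained classifier attains the same $\delta$ under each of them. Monte Carlo certification with $n$ samples also limits $\delta$ to order $1/n$. The polynomial regime is therefore accessible by sampling only in low dimension, for example when smoothing the parameters of a transformation (Li et al., 2021). For general $(p_1,p_2)$ our upper bounds apply, but we have not determined the exact joint dependence on the two probabilities.

## A Proof of Lemma 8

**(a)** Rescaling (8) gives $C_p(\rho)\le D_p(\rho)\le(\sqrt2\rho)^q$, where $q=\min(p,2)$. So both functions are finite and tend to 0 with $\rho$.

Suppose $C_p(\rho)<\alpha$. Lemma 6(b) with $\epsilon=1/16$ gives $R_{\rm all}\ge\sigma\rho d^{1/p}$ for $L=\alpha d$ and large $d$. Theorem 4 then forces $\rho\le c'\sqrt\alpha\,e^\alpha$ for a universal $c'$. Hence $C_p$ is positive and unbounded, and so is $D_p$.

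By scaling, $C_p(s^{-1/2})$ is the value of the same problem with $\|V\|_{L^p}\le1$ and with second moment at most $s$. Joint convexity of KL makes this a convex function of $s$. A finite, positive, convex function on $(0,\infty)$ that tends to 0 at infinity is continuous and strictly decreasing. The same argument applies to $D_p$.

**(b)** Let $\overline{\mathbb R}$ be the one-point compactification of $\mathbb R$. For laws $\mu,\nu$ on it, the variational formula for KL reads
$$\mathrm{KL}(\mu\|\nu)=\sup_{m\in C(\overline{\mathbb R})}\Big(\int m\,d\mu+1-\int e^m\,d\nu\Big).$$
Let $Y$ be the set of laws of tests with $m\in C(\overline{\mathbb R})$ and $\|V\|_{L^p}\le\rho$. It is convex under mixing. The formula shows that
$$\sup_YJ(f,g)=\sup_V\mathbb E\,\mathrm{KL}(f_V\|g).$$

Let $X$ consist of the pairs $(f,g)$ with $f\in\mathcal F$ and $g$ a law on $\overline{\mathbb R}$. It is convex and weakly compact. Mass of $g$ at infinity only increases KL, so $\inf_X\sup_YJ=C_p(\rho)$.

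We use the following case of Fan's (1953) minimax theorem. Let $X$ be compact and convex, and let $Y$ be convex. If $J$ is real-valued, affine in each argument and continuous on $X$, then $\min_X\sup_YJ=\sup_Y\min_XJ$.

These hypotheses hold here, which gives the test for $C_p$. Restricting $X$ to pairs $(f,f)$ gives the test for $D_p$.

**(c)** The argument adapts Verdú's (1990) formula for capacity per unit cost. By (8), $K_p$ is finite. By definition, $C_p(\rho)\le D_p(\rho)\le K_p\rho^p$. Part (a) then gives $K_p>0$.

Let $\kappa=\liminf_{\rho\to0}C_p(\rho)/\rho^p$. Choose $\rho_n\to0$ and pairs $(f^n,g^n)$ whose values are at most $(\kappa+o(1))\rho_n^p$. Taking $V=0$ shows that $\mathrm{KL}(f^n\|g^n)\to0$.

For fixed $t\ne0$, let $V=t$ with probability $\rho_n^p/|t|^p$ and $V=0$ otherwise. This shows that
$$\mathrm{KL}(f^n_t\|g^n)\le(\kappa+o(1))|t|^p.$$
Pass to a subsequence along which $f^n$ converges weakly to some $f\in\mathcal F$. By Pinsker's inequality, $g^n$ converges to $f$ as well. Lower semicontinuity gives $\mathrm{KL}(f_t\|f)\le\kappa|t|^p$ for every $t$. Thus $K_p\le\kappa$.

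**(d)** First let $p<\infty$. Write $\operatorname{Ent}$ for differential entropy, and put
$$g(t)=\frac{e^{-|t/b|^p}}{2b\,\Gamma(1+1/p)}.$$

For $C_p$, take $f=\mathcal N(0,1)$ and choose $b$ with $(\rho/b)^p=1/p$. If $W\sim f$, then $\|W+V\|_{L^p}\le\rho+O(1)$. Therefore
$$\mathbb E\,\mathrm{KL}(f_V\|g)\le-\tfrac12\log(2\pi e)+\log\big(2b\,\Gamma(1+1/p)\big)+\tfrac1p+o(1)=\log(\sqrt2\rho/B_p)+o(1).$$

For $D_p$, choose $b$ with $(\rho/b)^p=3/p$. Take $f=(1-\eta)\mathcal N(0,1/3)+\eta g$, where $\eta\int t^2g=2/3$. For large $\rho$ we have $f\in\mathcal F$ and
$$f(t)\ge\eta g(t)=\frac{e^{-|t/b|^p}}{b^3\,\Gamma(1+3/p)}.$$
Concavity of entropy gives $\operatorname{Ent}(f)\ge\frac12\log(2\pi e/3)$ for large $\rho$. Also, $W\sim f$ satisfies $\mathbb E|W|^p=O(1+\rho^{p-2})=o(\rho^p)$. Therefore
$$\mathbb E\,\mathrm{KL}(f_V\|f)\le-\tfrac12\log\tfrac{2\pi e}3+\log\big(b^3\Gamma(1+3/p)\big)+\tfrac3p+o(1)=3\log(\rho/A_p)+o(1).$$

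For $p=\infty$, use $C_\infty\le C_p$ and $D_\infty\le D_p$ for each finite $p$, and then let $p\to\infty$.

**(e)** This is the classical Gaussian saddle point. The pair $f=\mathcal N(0,1)$, $g=\mathcal N(0,1+\rho^2)$ gives the upper bound.

For the lower bound, fix $(f,g)$. Let $V\sim\mathcal N(0,\rho^2)$ and $W\sim f$ be independent. With $\theta=\rho^2/(1+\rho^2)$, we have $\mathbb E(V-\theta(V+W))^2\le\theta$. Hence
$$\mathbb E\,\mathrm{KL}(f_V\|g)\ge I(V;V+W)\ge\operatorname{Ent}(V)-\tfrac12\log(2\pi e\theta)=\tfrac12\log(1+\rho^2).$$
Round $V$ toward zero on finite grids that become finer and wider. By lower semicontinuity and Fatou's lemma, the same bound holds for the supremum over finitely supported $V$. ∎

## B Proof of Lemma 9

Take $\sigma=1$. For $j\in\{1,3\}$, Dirichlet's integral and Stirling's formula give
$$\int_{\|t\|_p\le\rho d^{1/p}}\prod_i|t_i|^{j-1}\,dt=\frac{\big(\frac2j\rho^jd^{j/p}\,\Gamma(1+j/p)\big)^d}{\Gamma(1+jd/p)}=\Big(\frac2j\,\rho^j\lambda(j/p)\,e^{o(1)}\Big)^d.\tag{10}$$
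The $o(1)$ term does not depend on $\rho$.

**Arbitrary noise.** Let $w=\sqrt{2d}\,(16/\delta)^{1/(d+2)}$. Since $L/d\to\infty$, eventually $w\ge4\sqrt{2d}$. Choose $r$ so that the $\ell_p$-ball of radius $r$ has the same volume as the Euclidean ball of radius $w$. By (10) and $\lambda(1/2)=\sqrt{\pi e/2}$,
$$r\sim B_p\,d^{1/p}\delta^{-1/(d+2)}.$$

Let $V$ be uniform on $\{\|v\|_p\le r,\ |v|\ge w/2\}$. This set has at least half the volume of the $\ell_p$-ball. Let $U_v$ be the Euclidean ball of radius $\sqrt{2d}$ around $v$. As before, $\mathbb P(Z+v\in U_v)\ge1/2$.

The event $Z\in U_V$ requires $|Z|\ge w/4$, which has probability at most $16d/w^2$. Conditioning on $Z$ gives
$$\mathbb P(Z\in U_V)\le\frac{16d}{w^2}\cdot2\Big(\frac{\sqrt{2d}}w\Big)^d=\delta .$$
So some value of $V$ is an attack.

**I.i.d. noise.** Fix $\epsilon>0$. Let $H(z)=\frac32z^2$ on $[-M,M]$, continued by its tangent lines outside this interval. Choose $M$ so large that
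$$\kappa:=\int e^{-H}\le e^\epsilon\sqrt{2\pi/3}.$$
Let $\omega(t)=t^2\mathbf 1\{|t|\ge2T\}$. For $T$ large enough, depending only on $\epsilon$, we have $H(z)\le\epsilon z^2$ for $|z|\ge T$, and
$$\int\omega(t)e^{-H(y-t)}dt\le\begin{cases}\kappa(1+\epsilon)y^2,&|y|\ge T,\\ \kappa\epsilon,&|y|<T.\end{cases}\tag{11}$$
Indeed, the integral is always at most $\kappa y^2+\int z^2e^{-H}$. When $|y|<T$ and $|t|\ge2T$, we have $|t-y|\ge|t|/2\ge T$. In that case the integral is at most $4\int_{|z|\ge T}z^2e^{-H}$.

Let $\theta=\mathbb E[Z_1^2;\,|Z_1|\ge T]\in[0,1]$. Then $\mathbb EH(Z_1)\le\frac32(1-\theta)+\epsilon$. Define
$$U_v=\Big\{y:\sum_iH(y_i-v_i)\le d\big(\tfrac32(1-\theta)+2\epsilon\big)\Big\}.$$
Since $H$ is $3M$-Lipschitz, Chebyshev's inequality gives
$$\mathbb P(Z+v\in U_v)\ge1-\frac{9M^2}{\epsilon^2d}\ge\frac12$$
for large $d$.

Let $V$ have density $\Omega^{-1}\prod_i\omega(t_i)$ on the $\ell_p$-ball of radius $(\rho+2T)d^{1/p}$, where $\Omega$ is the normalizing constant. Moving every coordinate a distance $2T$ away from zero shows that $\Omega$ is at least the integral (10) with $j=3$.

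By the exponential Markov inequality, independence and (11),
$$\mathbb P(Z\in U_V)\le\Omega^{-1}\Big(\kappa(\theta+2\epsilon)\,e^{\frac32(1-\theta)+2\epsilon}\Big)^d .$$
The function $xe^{\frac32(1-x)}$ has maximum $\frac23\sqrt e$. Applying this with $x=\theta+2\epsilon$ gives
$$\mathbb P(Z\in U_V)\le\Omega^{-1}\Big(\tfrac23\sqrt{2\pi e/3}\;e^{6\epsilon}\Big)^d\le\Big(e^{6\epsilon+o(1)}A_p^3/\rho^3\Big)^d .$$

For $\rho=e^{3\epsilon}A_p\delta^{-1/(3d)}$ this is eventually at most $\delta$, uniformly over the noise. Hence $R_{\rm iid}\le(\rho+2T)d^{1/p}$. Since $\rho\to\infty$ while $T$ is fixed, letting $\epsilon\to0$ completes the proof. ∎
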